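# On the Cost of Aggregating Almost Unanimous Teams of Learning Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine $\mathbf{TxtFex}_b$-identifies a language if, on every text for it, the machine eventually vacillates among at most $b$ correct grammars. For $b=1$ and $b=2$, a team of such machines with a high enough success ratio can be replaced by one such machine. This paper shows that for large $b$ the replacement is impossible even if the single machine is allowed any constant multiple of $b$ grammars. For all sufficiently large $b$, it may need $(1-o(1))\,b\ln\ln b$ grammars, however close the success ratio is to 1. This holds for arbitrarily large teams in which at most $(\ln\ln b)^{22}$ members fail.

The underlying game also governs Solovay's problem of comparing the complexity of enumerating a set with the probability of enumerating it. For the weighted game with mass $k$ and $\lambda k$ rounds, the value is shown to be $(1+o(1))\,k\ln\lambda$ when $\lambda\to\infty$ and $\lambda\le\ln k$. As a consequence, plain enumeration complexity can exceed the negative logarithm of enumeration probability by an unbounded amount. For a finite set of size at most $h$, the excess is at most $(1+o(1))\log\log h$.

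## 1 Introduction

This paper concerns the price of replacing a team of learning machines by one machine when almost every member of the team is successful.

A learning machine reads a listing of the elements of a language and conjectures grammars for it. In Gold's identification in the limit [6], the conjectures must settle on one correct grammar. In vacillatory identification, due to Osherson and Weinstein [11] and Case [2], they may keep alternating among several correct grammars. The criterion that allows $b$ final grammars is called $\mathbf{TxtFex}_b$. A team [15] of $n$ machines has success ratio $m/n$ if at least $m$ members are required to succeed on each language.

For the usual criteria, a high success ratio makes the team unnecessary. Pitt and Smith [12] showed that any ratio above $1/2$ suffices for functions identified in the limit. Osherson, Stob, and Weinstein [10] found the threshold $2/3$ for $\mathbf{TxtFex}_1$. Jain and Sharma [8] found $5/6$ for $\mathbf{TxtFex}_2$, and left larger finite $b$ open. They also introduced *pseudo-aggregation*, in which the single machine may use more final grammars than a team member does.

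Their results suggest a common question. How many final grammars does the single machine need if we may demand as high a success ratio as we please, short of 1? Call this number $\mathrm{cost}(b)$. Then $\mathrm{cost}(1)=1$ and $\mathrm{cost}(2)=2$. Our main result is the lower bound in

$$b\,(\ln\ln b-14\ln\ln\ln b-6)\ \le\ \mathrm{cost}(b)\ \le\ b(b+1)/2,$$

valid for all sufficiently large $b$. The upper bound is a short consequence of known results.

The theorem proved is stronger than a statement about ratios. For every constant $C$ there is a constant $d$ such that, for all sufficiently large $b$ and *every* $n>d$, some team of $n$ machines with at most $d$ failures cannot be replaced by a $\mathbf{TxtFex}_{Cb}$ machine. The threshold on $b$ does not depend on $n$. Adding successful members to the team therefore never removes the obstacle.

The proof has two combinatorial parts. The first is a recursive construction that uses up many grammars of the single machine while using few grammars of the *average* team member. The second converts this average bound into a bound for all but a fixed number of members, using resources that do not depend on the size of the team.

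The same combinatorics appears in algorithmic information theory. Let $D(A)$ be the length of a shortest program enumerating $A$. Let $H(A)$ be the negative logarithm of the probability that a universal randomized machine enumerates $A$. Solovay [16] proved $D\le 3H+O(\log H)$. The factor was lowered to 2 by Vereshchagin [17] for finite sets, and by Shekhovtsov, Vereshchagin, and Zakharov [14] for all sets.

These bounds rest on a quadratic strategy for a game of Martin, which Ageev [1] showed to be of optimal order. The game that actually governs the problem, called *Cats versus Ants*, is more favorable to the deterministic player. Only the trivial linear lower bound for it is recorded in [14]. We obtain a lower bound of $(1-o(1))\,k\ln\ln k$ at probability threshold $1/k$. We also give a strategy showing that this is asymptotically optimal among plays of at most $k\ln k$ rounds. It follows that $D-H$ is unbounded above, and that

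$$D(F)\le H(F)+(1+o(1))\log\log h$$

for finite sets $F$ of size at most $h$. We prove no new upper bound for infinite sets.

Section 2 fixes definitions. Section 3 contains the results and their proofs.

## 2 Preliminaries

### 2.1 Notation

Recursion theoretic notation follows [13]. The set of natural numbers is $\mathbb N$, and $\langle\cdot,\cdot\rangle$ is a computable pairing function. $W_p$ is the language enumerated by grammar $p$ in a fixed acceptable system. $W_{p,y}$ is the finite part enumerated within $y$ steps. We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $x^+$ for $\max(x,0)$.

### 2.2 Vacillatory Identification

A *text* for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ in which exactly the numbers in $L$ occur. Finite sequences are denoted by $\sigma$ and $\tau$, and $\mathrm{content}(\sigma)$ is the set of numbers in $\sigma$. A *learning machine* is a total computable map from finite sequences to grammars.

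**Definition 1** [11, 2] $\mathbf M$ $\mathbf{TxtFex}_b$-*identifies* $L$ if, for each text for $L$, there is a set of at most $b$ grammars for $L$ that contains the output of $\mathbf M$ on all but finitely many initial segments. $\mathbf{TxtFex}_b$ is the family of classes of languages so identified by some machine.

We use two tools from [8].

First, $\mathrm{Last}_b(\mathbf M,\sigma)$ is the set of the last $b$ distinct grammars output by $\mathbf M$ along $\sigma$, or all of them if there are fewer. If $\mathbf M$ $\mathbf{TxtFex}_b$-identifies $L$, then along any text for $L$ this set is eventually constant and contains a grammar for $L$.

Second, there is a computable selection $\mathrm{Best}(S,\sigma)\in S$ for nonempty finite $S$. If $S$ contains a grammar for $L$, then along any text for $L$ the selected grammar is eventually always a grammar for $L$ [8, Lemma 2]. We set $\mathrm{Best}(\emptyset,\sigma)=0$.

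### 2.3 Team Learning

**Definition 2** A class $\mathcal L$ belongs to $\mathbf{Team}^m_n\mathbf{TxtFex}_b$ if there are $n$ machines such that each $L\in\mathcal L$ is $\mathbf{TxtFex}_b$-identified by at least $m$ of them.

**Definition 3** The *aggregation cost* $\mathrm{cost}(b)$ is the least $c$ for which there is a real $p<1$ such that $\mathbf{Team}^m_n\mathbf{TxtFex}_b\subseteq\mathbf{TxtFex}_c$ whenever $m/n>p$.

### 2.4 Enumeration Complexity

We use the machines of [14]. $D(A)$ is the length of a shortest input on which a fixed optimal deterministic machine enumerates $A$. The machine is told where its input ends, so this is a plain complexity. $H(A)$ is $-\log$ of the probability that a fixed optimal randomized machine enumerates $A$. Neither machine has to halt. Optimality means that the corresponding quantity for any other machine is smaller by at most an additive constant.

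## 3 Results

### 3.1 Previously Known Results

**Theorem 1**

(a) [10] *If $m/n>2/3$, then $\mathbf{Team}^m_n\mathbf{TxtFex}_1=\mathbf{TxtFex}_1$.*

(b) [8] *If $m/n>5/6$, then $\mathbf{Team}^m_n\mathbf{TxtFex}_2=\mathbf{TxtFex}_2$.*

(c) [8] *$\mathbf{Team}^{d+1}_{2d+1}\mathbf{TxtFex}_b\subseteq\mathbf{TxtFex}_{(d+1)b}$, and the bound $(d+1)b$ cannot be lowered.*

Applying part (c) to any $2d+1$ members gives

$$\mathbf{Team}^{n-d}_n\mathbf{TxtFex}_b\subseteq\mathbf{TxtFex}_{(d+1)b}\qquad(n>2d).\tag{1}$$

This does not bound $\mathrm{cost}(b)$, since $d$ may grow with $n$. For that purpose we use the following result.

**Theorem 2** (Felsner [4]) *Suppose a partial order is presented one element at a time, each element being maximal when presented, and no antichain has more than $b$ elements. Then an algorithm can irrevocably assign each element, on arrival, to one of $b(b+1)/2$ chains.*

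The next proposition combines Theorem 2 with the selection of converged machines in [8, Theorem 10]. It is the counterpart for learning of the quadratic bounds in [14, 17].

**Proposition 1** *If $m/n>(b+1)/(b+2)$, then $\mathbf{Team}^m_n\mathbf{TxtFex}_b\subseteq\mathbf{TxtFex}_{b(b+1)/2}$.*

**Proof.** Put $t=2m-n$, so that $mb<(b+1)t$. From a list $p_1,\dots,p_r$ with $r\le mb$, we compute $b(b+1)/2$ grammars as follows.

Keep finite sets $A_i$, initially empty, and counters $y_i$, initially 0. Cycle through the $t$-element sets $S\subseteq\{1,\dots,r\}$. On pass $y$, form $B=\bigcup_{i\in S}(A_i\cup W_{p_i,y_i})$. If $B\subseteq W_{p_i,y}$ for every $i\in S$, create a node with index set $S$ and label $B$. In that case, for each $i\in S$, also set $A_i=B$ and increment $y_i$.

Place a new node above all earlier nodes whose index sets meet its own, and close transitively. Labels increase along this order. Incomparable nodes have disjoint index sets, so antichains have size at most $b$. Apply Theorem 2, and let the $j$-th grammar enumerate the labels on chain $j$.

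Suppose that $t$ entries of the list are grammars for $L$. The index $i$ of one of them occurs in infinitely many nodes. Otherwise the set $B$ formed for these $t$ entries would become a fixed finite subset of $L$, and would eventually pass the test. Some chain contains infinitely many nodes involving $i$. These nodes are cofinal in that chain, and their labels are contained in $L$ and exhaust it. So that chain enumerates $L$.

The single machine selects the $m$ members whose sets $\mathrm{Last}_b$ changed least recently, breaking ties by index. It concatenates those sets, computes the grammars above, and applies $\mathrm{Best}$. On a text for a language learned by the team, the list converges. At least $2m-n$ selected members are successful, so at least $t$ entries are correct. ∎

### 3.2 A Game with Tokens and Markers

We first isolate the combinatorial part of the lower bound. Tokens will stand for grammars of the team, and markers for grammars of the single machine.

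**Definition 4** The *token game* is played by a *presenter* and a *pursuer*. All tokens begin at a starting place $\bot$. In each round the presenter creates a node $v$ and moves some tokens to it. The order $\prec$ on nodes is the transitive closure of "a token has moved from $u$ to $v$." The pursuer must then put a marker on $v$. It either introduces a new marker or moves one from a node $u\prec v$.

A set $P$ of nodes is *closed* if $u\in P$ and $u\prec v$ imply $v\in P$.

**Lemma 1**

(a) *A closed set remains closed and keeps its markers as long as no token on it is moved.*

(b) *In the middle of a play, the presenter may simulate a fresh play, letting each participating real token copy one simulated token. Every real answer is legal in the simulation if markers arriving from older nodes are regarded as new. A closed set of the simulation is closed in the real play.*

**Proof.** A new node can be above a node of a closed set only if it receives a token from that set. This proves (a). For (b), a path of token moves between two nodes of the simulation passes only through nodes of the simulation. Each of its moves copies a simulated move. Also, no older node is above a newer one. ∎

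In Sections 3.3–3.6, $\rho$ denotes a sufficiently large integer, and

$$s=\rho^{11},\qquad q=(\rho+1)^2,\qquad \gamma=e^{-\rho-3},\qquad \beta=\rho^9-3 .$$

All strategies constructed for the presenter terminate and are uniformly computable from their parameters.

### 3.3 Trapping Markers at Low Average Cost

**Definition 5** Let $1\le a\le N$ be integers. An $(N,a)$-*builder* is a strategy for the presenter with $\rho^9N$ tokens of each of $s$ colors. It moves exactly one token of each color in every round. It ends with a closed set of nodes, its *pool*, that carries at least $N$ markers. The numbers $x_1,\dots,x_s$ of tokens of the various colors on the pool must satisfy

$$x_i\ge a\quad(1\le i\le s),\qquad \sum_{i=1}^s(x_i-a)\le\beta N .$$

A single round is a $(1,1)$-builder. The next lemma increases the ratio $N/a$ slightly.

The idea is to create many incomparable nodes, called seeds, and to feed their tokens gradually to repeated runs of the old builder. The pursuer may take markers from the seeds to answer these runs. By the time the seeds have given up nearly all their tokens, the runs account for only about a $1-e^{-N/a}$ fraction of those markers. The remaining markers are trapped almost for free. A similar exponential decay underlies the triangular example for on-line matching [9].

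**Lemma 2** *From an $(N,a)$-builder with $N/a<\rho$, one obtains an $(N',a')$-builder with*

$$N'=q^sN,\qquad N'/a'\ge N/a+\gamma .$$

*If the first uses at most $\ell N$ rounds, the second uses at most $(\ell+1)N'$.*

**Proof.** Write $w=\rho^9N$. Define $\nu_1=N'$ and, for $1\le j\le q$,

$$r_j=\left\lceil\frac{(1+1/\rho)\,\nu_j}{qa}\right\rceil,\qquad \nu_{j+1}=\nu_j-r_jN .$$

For positive $\nu_j$ we have $r_jN\le \nu_j/(\rho+1)+N$. Also $(1-1/(\rho+1))^q\ge e^{-\rho-2}$. Induction therefore gives

$$\nu_j\ \ge\ e^{-\rho-2}N'-qN\ \ge\ \gamma N'\ \ge\ sw\qquad(1\le j\le q+1),\tag{2}$$

where the last two inequalities use $N'=q^sN$ and the size of $\rho$.

Put $r=\sum_j r_j$ and $a'=ra$. Then $N'=rN+\nu_{q+1}$ and $a'\le N'$, so

$$N'/a'=N/a+\nu_{q+1}/a'\ \ge\ N/a+\gamma .$$

The new builder first creates $N'$ nodes, the *seeds*. Each receives one unused token of each color. The seeds are pairwise incomparable, so they now carry $N'$ markers. Give each seed a *type* $\theta\in\{1,\dots,q\}^s$, using every type exactly $N$ times. A seed is *live* until it loses its marker or is abandoned.

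The builder also keeps a *hand* of $w$ tokens of each color, initially unused ones. Taking a token into the hand does not move it. Phases $1,\dots,q$ are now executed.

> **Begin** {Phase $j$}
>
> 1. For each color $i$, let $Q_i$ be the set of tokens of color $i$ on live seeds with $\theta_i=j$.
> 2. Repeat the following $r_j$ times. Run the given builder with the tokens in the hand. Permanently freeze the tokens on its pool. Replace each frozen token of color $i$ in the hand by a token removed from $Q_i$, or by an unused token if $Q_i$ is empty.
> 3. If more than $\nu_{j+1}$ seeds are live, abandon seeds until exactly $\nu_{j+1}$ are live.
>
> **End** {Phase $j$}

The new pool consists of the seeds still live at the end, together with all nodes created in step 2. It is closed, since no seed is above another node.

*Markers.* We claim that the live seeds and the nodes from step 2 always carry at least $N'$ markers together. This holds initially. Step 2 preserves it, since markers move only to nodes of that step. If step 3 abandons anything, then $\nu_{j+1}$ live seeds remain. By Lemma 1, the disjoint pools of the completed runs carry at least $(r_1+\dots+r_j)N=N'-\nu_{j+1}$ further markers. This proves the claim.

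*Bad colors.* Call color $i$ *bad in Phase $j$* if $\mathrm{card}(Q_i)>r_ja$ in step 1. Let $C$ be the set of these colors. At most $\nu_j$ seeds are live at that time. Enlarge them to a set $Z$ of exactly $\nu_j$ seeds.

Choose a seed uniformly among all $N'$ seeds. The coordinates of its type are independent and uniform. Put

$$X=\sum_{i\in C}\bigl(\mathbf 1[\theta_i=j]-1/q\bigr).$$

Since $r_ja\ge(1+1/\rho)\nu_j/q$, we have $E[X\mid Z]\ge \mathrm{card}(C)/(\rho q)$. By (2), $\Pr[Z]\ge\gamma$. Hoeffding's lemma [7] states that a mean-zero variable $Y$ with range of length 1 satisfies $E[e^{\xi Y}]\le e^{\xi^2/8}$. Together with Jensen's inequality, it gives, for $\xi>0$,

$$e^{\xi\,\mathrm{card}(C)/(\rho q)}\ \le\ E[e^{\xi X}\mid Z]\ \le\ \gamma^{-1}e^{\xi^2\mathrm{card}(C)/8}.$$

Taking $\xi=4/(\rho q)$ yields $\mathrm{card}(C)\le(\rho+3)\rho^2q^2/2$. So the number of colors that are bad in some phase is at most

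$$(\rho+3)\rho^2q^3/2\ \le\ \beta-1 .$$

*Tokens.* Each run freezes at least $a$ tokens of each color. Thus the new counts satisfy $x_i'\ge a'$. Moreover, if color $i$ is never bad, then $Q_i$ is emptied in every phase. A seed that is live at the end has then given its token of color $i$ to the hand.

Every token on the new pool is therefore frozen, or in the hand, or a token of a bad color on one of at most $\nu_{q+1}$ live seeds. Using (2),

$$\sum_i(x_i'-a')\ \le\ r\beta N+sw+(\beta-1)\nu_{q+1}\ \le\ \beta(rN+\nu_{q+1})=\beta N'.$$

The number of tokens needed in one color is at most

$$N'+w+r(a+\beta N)\le(\beta+3)N'=\rho^9N'.$$

Finally, there are at most $N'+r\ell N\le(\ell+1)N'$ rounds. ∎

**Lemma 3** *There is an $(N,a)$-builder with $\ln N\le\rho^{13}e^\rho$ that uses at most $\rho e^{\rho+4}N$ rounds and always satisfies*

$$\frac1s\sum_{i=1}^s x_i\ \le\ \frac N\rho+\frac N{\rho^2}.\tag{3}$$

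**Proof.** Start with the $(1,1)$-builder and apply Lemma 2 until $N/a\ge\rho$. This takes at most $\rho/\gamma$ applications. Hence $\ln N\le\rho e^{\rho+3}s\ln q\le\rho^{13}e^\rho$, and the bound on rounds follows as well. The left side of (3) is at most $a+\beta N/s$. ∎

From now on we fix this builder and its value of $N$, and write $w=\rho^9N$.

### 3.4 Sharing the Cost Among the Members

Suppose that the tokens belong to $n$ *members*, each with its own tokens numbered $1,2,\dots$. A *run* is performed as follows. Assign a color to every member. Each member takes its $w$ lowest-numbered free tokens and lets them copy the builder's tokens of its color, as in Lemma 1(b). Colors assigned to nobody are still simulated.

After the run, its pool may be *held*. The tokens on it are then not free. If the run is later *discarded*, they become free again. By Lemma 1(a), every held pool retains at least $N$ markers.

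A member with color $i$ has $x_i\le w$ tokens on the pool. Inequality (3) controls only the average of these numbers, and the pursuer may make the most popular color expensive. We counter this by shifting members from one group of colors to another, one member at a time, until the cheaper group becomes the more expensive one. Runs from the two sides of this change can be mixed so that the groups pay almost equally. Only the last member shifted has been in both groups. All other runs are discarded, so the number of tokens required does not depend on $n$.

Put $h=2\rho^{11}$. For a nonempty collection of runs, let $\bar x_i$ be the average of $x_i$ over the runs. Let $y_m$ be the average number of tokens of member $m$ on their pools, and put

$$\mu_i=(\bar x_1+\dots+\bar x_i)/i .$$

**Lemma 4** *Let $1\le i\le s$, let $A$ be a set of members, and fix the colors of all members outside $A$. There is a procedure that performs runs respecting those colors and finally holds exactly $h^{i-1}$ of them. For these runs,*

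$$\sum_{m\in A}\bigl(y_m-\mu_i-2w/h\bigr)^+\ \le\ (i-1)w.\tag{4}$$

*At any time, at most $(2h)^{i-1}$ of its runs are held or in progress.*

**Proof.** For $i=1$, give color 1 to all of $A$ and perform one run.

Let $i>1$ and write $A=\{m_1,\dots,m_p\}$. For $0\le z\le p$, a *trial at $z$* gives color $i$ to $m_1,\dots,m_z$ and calls the procedure for $i-1$ on $\{m_{z+1},\dots,m_p\}$. Its *score* is $\bar x_i-\mu_{i-1}$, computed over the runs it finally holds. This score lies in $[-w,w]$. A *batch at $z$* consists of $h$ trials at $z$, and its score is their average score.

Perform batches at $z=0,1,\dots,p$ until one has nonnegative score. Whenever a batch has negative score, keep it and discard the preceding batch, if any. At most $2h$ trials are then held or in progress at once, which gives the last assertion of the lemma.

We choose $h$ trials to keep and discard the others. Note that $\mu_i$ always lies between $\bar x_i$ and $\mu_{i-1}$.

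*Case 1: The batch at 0 has nonnegative score.* Keep it. Then $\mu_{i-1}\le\mu_i$. Average the induction hypothesis over its trials. Convexity of $x\mapsto x^+$ gives (4).

*Case 2: Every batch has negative score.* Keep the batch at $p$. Every $m\in A$ has $y_m=\bar x_i\le\mu_i$, so (4) holds.

*Case 3: The first nonnegative batch is at some $z>0$.* Start with the batch at $z-1$, and replace its trials one at a time by those of the batch at $z$. Each replacement changes the average score by at most $2w/h$. Keep the first collection with nonnegative score. It satisfies

$$\mu_{i-1}\le\mu_i,\qquad \bar x_i\le\mu_i+2w/h .$$

Members $m_1,\dots,m_{z-1}$ have color $i$ throughout, and contribute nothing to (4). Members $m_{z+1},\dots,m_p$ are handled by the recursive call in every trial kept. By induction and convexity, they contribute at most $(i-2)w$. Member $m_z$ contributes at most $w$. ∎

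**Lemma 5** *Let $b\ge\exp(\rho^{14}e^\rho)$ and $n\ge1$. The presenter has a strategy with $n$ members such that, in every complete play:*

(a) *each round moves one token of each member;*

(b) *the pursuer uses more than $(\rho-5)b$ markers;*

(c) *all but at most $\rho^{22}$ members use only their first $b$ tokens.*

**Proof.** By Lemma 3 and the hypothesis on $b$, we have $b\ge 2^s\rho^{11}h^{s-1}N$. Hence

$$g=\left\lfloor\frac{(\rho-4)b}{h^{s-1}N}\right\rfloor\ \ge\ 2^s\rho^{11}.$$

Execute the procedure of Lemma 4 $g$ times, with $i=s$ and $A$ the set of all members. Permanently hold the resulting $u=gh^{s-1}$ runs. Part (a) is clear. Their pools carry at least

$$uN>(\rho-4)b-h^{s-1}N\ge(\rho-5)b$$

markers, proving (b).

Now take averages over all $u$ runs. Since $2w/h=N/\rho^2$, inequalities (3) and (4) and convexity give

$$\sum_m\bigl(y_m-N/\rho-2N/\rho^2\bigr)^+\le sw=\rho^{20}N .$$

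Thus all but at most $\rho^{22}$ members satisfy $y_m\le N/\rho+3N/\rho^2$. At any time, the execution in progress occupies at most $(2h)^{s-1}w\le uN/\rho^2$ further tokens of each member. So the number of tokens simultaneously occupied by a nonexceptional member is at most

$$uN\left(\frac1\rho+\frac4{\rho^2}\right)\le\frac{(\rho-4)(\rho+4)}{\rho^2}\,b\le b .$$

Members always take their lowest-numbered free tokens, so (c) follows. ∎

### 3.5 The Cost of Aggregation for $\mathbf{TxtFex}_b$

We now prove the main result.

**Theorem 3** *For every sufficiently large integer $\rho$, every $b\ge\exp(\rho^{14}e^\rho)$, and every $n>d$, where $d=\rho^{22}$,*

$$\mathbf{Team}^{\,n-d}_{\,n}\mathbf{TxtFex}_b-\mathbf{TxtFex}_{(\rho-5)b}\ne\emptyset .$$

**Proof.** Put $c=(\rho-5)b$. For $1\le m\le n$, let $G_m(L)=\{p\mid\langle m,p\rangle\in L\}$. Let $\mathcal L$ consist of the languages $L$ such that, for at least $n-d$ values of $m$, the set $G_m(L)$ has at most $b$ elements and contains a grammar for $L$. The machines

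$$\mathbf M_m(\sigma)=\mathrm{Best}\bigl(G_m(\mathrm{content}(\sigma)),\sigma\bigr)$$

witness $\mathcal L\in\mathbf{Team}^{n-d}_n\mathbf{TxtFex}_b$.

Let $\mathbf M$ be any machine. We find a language in $\mathcal L$ that it does not $\mathbf{TxtFex}_c$-identify. The outer construction follows the pattern of [2, 8]. We repeatedly try to change the last $c$ conjectures of $\mathbf M$. While waiting for a change, we play Lemma 5 against those conjectures.

By the $nb$-ary recursion theorem, there are grammars $p_{m,j}$, for $1\le m\le n$ and $1\le j\le b$, that behave as follows. Let $\sigma_0$ list all the numbers $\langle m,p_{m,j}\rangle$, and go to Stage 0.

> **Begin** {Stage $t$}
>
> Enumerate $\mathrm{content}(\sigma_t)$ into every $W_{p_{m,j}}$. Dovetail steps 1 and 2. If step 1 succeeds, stop step 2 and go to step 3.
>
> 1. Search for an extension $\tau$ of $\sigma_t$ whose new numbers all have the form $\langle0,x\rangle$, such that $\mathrm{Last}_c(\mathbf M,\tau)\ne\mathrm{Last}_c(\mathbf M,\sigma_t)$.
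> 2. Start a fresh play of the strategy of Lemma 5. When it creates a node $v$, choose a number $z_v=\langle0,x\rangle$ not used so far, and put
> $$L_v=\mathrm{content}(\sigma_t)\cup\{z_u\mid u\preceq v\}.$$
> For each token $j\le b$ of a member $m$ that moves to $v$, enumerate $L_v$ into $W_{p_{m,j}}$. Search for $p\in\mathrm{Last}_c(\mathbf M,\sigma_t)$ and $y$ with $W_{p,y}=L_v$. When these are found, let the pursuer answer with a marker named $p$, and continue the play.
> 3. Obtain $\sigma_{t+1}$ by appending to $\tau$ everything enumerated so far by the grammars $p_{m,j}$. Go to Stage $t+1$.
>
> **End** {Stage $t$}

The answers in step 2 are legal. Suppose marker $p$ was previously at $u$. Then $L_u$ and $L_v$ are both stages of the enumeration of $W_p$, so one contains the other. Since $z_v\notin L_u$, we have $L_u\subset L_v$, and hence $u\prec v$.

*Case 1: Every stage ends.* All the grammars $p_{m,j}$ enumerate $L=\bigcup_t\mathrm{content}(\sigma_t)$, and $G_m(L)=\{p_{m,1},\dots,p_{m,b}\}$. Thus $L\in\mathcal L$. Along the text $\bigcup_t\sigma_t$, the set $\mathrm{Last}_c$ changes infinitely often. So $\mathbf M$ fails on $L$.

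*Case 2: Some Stage $t$ never ends.* Only $c$ markers are available. By Lemma 5(b), the search in step 2 continues forever at some node $v$. No grammar in $\mathrm{Last}_c(\mathbf M,\sigma_t)$ is then a grammar for the finite language $L_v$.

The play so far could be completed by allowing new markers. Hence Lemma 5(c) applies to it, and at least $n-d$ members have moved one of their first $b$ tokens to $v$. The corresponding grammars enumerate exactly $L_v$. Therefore $L_v\in\mathcal L$.

Since step 1 never succeeds, on a text for $L_v$ extending $\sigma_t$ all later conjectures of $\mathbf M$ lie in $\mathrm{Last}_c(\mathbf M,\sigma_t)$. So $\mathbf M$ fails on $L_v$. ∎

**Corollary 1** *For all sufficiently large $b$,*

$$b\,(\ln\ln b-14\ln\ln\ln b-6)\le\mathrm{cost}(b)\le b(b+1)/2 .$$

*The lower bound is witnessed by arbitrarily large teams with at most $(\ln\ln b)^{22}$ unsuccessful members.*

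**Proof.** Take $\rho=\lfloor\ln\ln b-14\ln\ln\ln b\rfloor$, so that $\rho^{14}e^\rho\le\ln b$. Apply Theorem 3 and let $n$ tend to infinity. The upper bound is Proposition 1. ∎

By (1), when $n>2d$, at least $\rho-5$ failures must be allowed for the conclusion of Theorem 3 to hold. The number $d=\rho^{22}$ is therefore optimal up to the exponent.

### 3.6 The Weighted Game

We next let the presenter move divisible mass, and determine how many markers it can force in a given number of rounds.

**Definition 6** In the *weighted game with mass $k$*, all mass begins at $\bot$. Each round moves one unit of mass to a new node $v$. Write $\pi(v,u)$ for the amount taken from $u$, where $u$ is an earlier node or $\bot$. Thus

$$\sum_u\pi(v,u)=1,\qquad \sum_v\pi(v,u)\le1\quad(u\ne\bot),\qquad \sum_v\pi(v,\bot)\le k .$$

The order is generated by $u\prec v$ whenever $\pi(v,u)>0$. The pursuer answers as in Definition 4.

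In the language of [14], the mass consists of ants, the markers are cats, and the threshold is $1/k$.

**Lemma 6** *If $k\ge\exp(\rho^{14}e^\rho)$, the presenter can force more than $(\rho-3)k$ markers within $\rho^2e^{\rho+4}k$ rounds, using at most $sk$ tokens of mass $1/s$ each.*

**Proof.** Run the builder of Lemma 3 $g=\lfloor(\rho-2)k/N\rfloor\ge\rho^{11}$ times. After each run, freeze the tokens on its pool and replace them by unused tokens. By (3), the total mass used is at most

$$w+gN(1/\rho+1/\rho^2)\le gN(1/\rho+2/\rho^2)\le k .$$

The pools carry at least $gN>(\rho-3)k$ markers. There are at most $g\rho e^{\rho+4}N$ rounds. ∎

**Theorem 4**

(a) *The pursuer has a strategy that, after $R$ rounds of the weighted game with mass $k$, has used at most $k\ln\lambda+R/\lambda$ markers, for every real $\lambda\ge1$. In particular, $k(1+\ln\lambda)$ markers suffice for $\lambda k$ rounds. The strategy is computable when the amounts moved are rational.*

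(b) *For all sufficiently large $\lambda$ and all $k\ge e^\lambda$, the presenter can force at least $k(\ln\lambda-14\ln\ln\lambda-4)$ markers within $\lambda k$ rounds.*

**Proof.** Part (b) is Lemma 6 with $\rho=\lfloor\ln\lambda-14\ln\ln\lambda\rfloor$.

For (a), the idea is to trace the mass backwards at random and take the first marker encountered. A potential function makes this choice deterministic, as in the method of Erdős and Selfridge [3].

Consider the random walk that goes from $v$ to $u$ with probability $\pi(v,u)$ and stops at $\bot$. Let $K(u,v)$ be the probability that the walk from $u$ visits the node $v$. Thus $K(v,v)=1$ and $K(\bot,v)=0$. Later rounds do not change these probabilities. For the set $I$ of nodes carrying markers, put

$$\Phi_v=\prod_{u\in I-\{v\}}\frac1{1-K(u,v)}\qquad(v\in I).$$

We maintain the following invariants after $R$ rounds.

> H1. $K(u,v)<1$ for distinct $u,v\in I$.
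>
> H2. $\sum_{v\in I}\Phi_v\le R$.

Suppose node $t$ is created. Let $Y$ be the first element of $I\cup\{\bot\}$ visited by the walk from $t$. By the Markov property,

$$K(t,v)=E[K(Y,v)]\qquad(v\in I).\tag{5}$$

Consider moving the marker from $Y$ to $t$, or introducing a new marker if $Y=\bot$. This is legal for every value of $Y$ of positive probability.

If $K(t,v)=1$ for some $v\in I$, then (5) and H1 force $Y=v$ with probability 1. So that node leaves $I$. Since also $K(u,t)=0$ for older $u$, H1 is preserved, and the new term $\Phi_t$ equals 1.

If $K(t,v)<1$, the contribution of $v$ after the move is

$$\Phi_v\,\frac{1-K(Y,v)}{1-K(t,v)} .$$

This includes the case $Y=v$, when it is zero. By (5), its expectation is $\Phi_v$. The expected sum therefore increases by at most 1. The pursuer chooses a value of $Y$ of positive probability that minimizes the new sum, and H2 is preserved.

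It remains to bound $\mathrm{card}(I)$. For $v\in I$, let $\varepsilon_v$ be the probability that the walk from $v$ meets no other node of $I$. We claim that

$$\sum_{v\in I}\varepsilon_v\le k.\tag{6}$$

Start one walk at each node of $I$, and kill it if it reaches another node of $I$. Let $f(u)$ be the expected number of walks leaving $u$. Then $f(u)=1$ on $I$, and $f(u)=\sum_vf(v)\pi(v,u)$ at other nodes. Induction from the newest node to the oldest gives $f\le1$. The expected number of walks reaching $\bot$ is thus $\sum_vf(v)\pi(v,\bot)\le k$, which is (6).

A walk from $u\in I$ has a last visit to $I$. Hence $\sum_{v\in I}K(u,v)\varepsilon_v=1$. Sum this over $u$, and use $x\le-\ln(1-x)$ and $1+\ln\Phi\le\ln\lambda+\Phi/\lambda$. With (6) and H2, we obtain

$$\mathrm{card}(I)=\sum_{v\in I}\varepsilon_v\sum_{u\in I}K(u,v)\le\sum_{v\in I}\varepsilon_v(1+\ln\Phi_v)\le k\ln\lambda+R/\lambda .\qquad ∎$$

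### 3.7 Complexity and Probability of Enumerations

For strings printed by halting programs, plain complexity exceeds the negative logarithm of a priori probability by at most a constant. Part (b) below shows that this fails for enumerations. Gács [5] proved a separation of a similar kind for a different measure, monotone complexity.

**Theorem 5**

(a) *If $h\ge16$ and $F$ is a finite set with at most $h$ elements, then*
$$D(F)\le H(F)+\log\log h+2\log\log\log h+O(1).$$

(b) *For infinitely many finite sets $F$,*
$$D(F)\ge H(F)+\log\log H(F)-2\log\log\log H(F)-O(1).$$

**Proof.** (a) Given integers $\ell\ge0$ and $j\ge1$, put $k=2^{\ell+1}$ and $h_j=2^{2^j}$. Simulate the optimal randomized machine on all random tapes, one step at a time. Regard the tapes as mass, with their measure multiplied by $k$. Nodes will be labeled by finite sets, and each marker enumerates the labels of the nodes it visits.

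After each step, repeat the following as long as possible. Find a set $B$ of size at most $h_j$ such that no marker is on a node labeled $B$, and the tapes with current output $B$ have measure at least $1/k$. Choose among those tapes a finite union of cylinders of measure exactly $1/k$. Move it to a new node labeled $B$, and answer by Theorem 4(a).

Outputs only grow, so labels increase along $\prec$. By the choice of $B$, a marker that moves acquires a strictly larger label. Thus, if $M$ markers have been used, there have been at most $(h_j+1)M$ rounds. Theorem 4(a) with $\lambda=2h_j+2$ gives $M\le k\ln(2h_j+2)+M/2$. Hence

$$M\le2k\ln(2h_j+2)\le2^{\ell+j+3}.$$

In particular, only finitely many rounds occur.

Suppose $H(F)\le\ell$ and $\mathrm{card}(F)\le h_j$. Since $F$ is finite, at all sufficiently late steps the tapes with current output $F$ have measure greater than $1/k$. So after the last round some marker is on a node labeled $F$, and this marker enumerates $F$.

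Describe the marker by a self-delimiting code for $j$, followed by its number written in exactly $\ell+j+3$ bits. The value of $\ell$ is recovered from the length. This gives $D(F)\le\ell+j+2\log j+O(1)$. Take $\ell=\lceil H(F)\rceil$ and $j=\lceil\log\log h\rceil$.

(b) For large $j$, put $\rho=2^j$, $\ell=3^\rho$ and $k=2^\ell$. Lemma 6 applies. Number its nodes in order of creation, and associate with $v$ the set $F_v=\{u\mid u\preceq v\}$. Use the programs of length less than $\ell+j-1$ as markers. At node $v$, wait until one of them is found to have output exactly $F_v$ at some step. As in Theorem 3, these answers are legal.

There are fewer than $2^{\ell+j-1}\le(\rho-3)k$ such programs. Hence the play waits forever at some node $v$, and $D(F_v)\ge\ell+j-1$.

A randomized machine can choose $j$ with probability $\Omega(j^{-2})$ and choose one of the $sk$ tokens uniformly. It then simulates this play and enumerates the sets of the nodes that its token visits. Exactly $s$ tokens stay at $v$, so

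$$H(F_v)\le\ell+2\log j+O(1).$$

Therefore $D(F_v)-H(F_v)\ge j-2\log j-O(1)$, while $\log\log H(F_v)\le j+O(1)$. As $j$ grows, $D(F_v)$ tends to infinity. So does $H(F_v)$, since only finitely many sets have $H$ below any given bound. The claim follows because $x-2\log x$ is increasing for large $x$. ∎

## 4 Conclusion

For large $b$, no success ratio below 1 guarantees that a team of $\mathbf{TxtFex}_b$ machines can be aggregated at linear cost. The table records the bounds on $\mathrm{cost}(b)$ discussed here.

| Final grammars per member | Lower bound | Upper bound | Success ratio sufficient for the upper bound |
|---|---|---|---|
| $1$ | $1$ | $1$ | $>2/3$ [10] |
| $2$ | $2$ | $2$ | $>5/6$ [8] |
| large $b$ | $(1-o(1))\,b\ln\ln b$ | $b(b+1)/2$ | $>(b+1)/(b+2)$ |

The bounds in the last row do not meet, and Theorem 3 says nothing about small $b$. We have also not determined the value of the weighted game when the number of rounds is unlimited. Theorem 4 shows what a substantially stronger lower bound for that game would require: forcing $\rho k$ markers with mass $k$, where $\rho\ge1$, takes at least $e^{\rho-1}k$ rounds.
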